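\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem*{theorem*}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\fn}{\mathfrak{n}}
\DeclareMathOperator{\Newt}{Newt}
\DeclareMathOperator{\dlog}{dlog}
\DeclareMathOperator{\hit}{hit}

\title{On Hitting Sets for Real Tensors, the Borsuk--Ulam Theorem\\ and Newton Polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

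\begin{document}
\maketitle

\begin{abstract}
When must a system of real set-multilinear equations have a solution in which no block of variables is zero? Over $\C$ the answer is a dimension count: the equations must be assignable to blocks that they involve, with fewer equations than variables in each block. The standard criterion over $\R$ also needs a B\'ezout number to be odd, and this can cost a factor equal to the number of blocks. We remove the parity hypothesis. For a fixed number of blocks, a real solution exists whenever the dimension count holds with logarithmic slack, and logarithmic slack is necessary. The result holds for arbitrary continuous functions on a product of $k$ spheres that transform by non-trivial characters of $(\Z/p)^k$, for every prime $p$.

The question comes from hitting sets. We show that a real improper hitting set for rank-one tensors of side $n$ and degree $d$ needs $dn-O(d^22^d\lg n)$ measurements, while $\binom n2+1$ measurements suffice for every $d$. Thus $\R$ behaves like $\C$ up to degree about $\lg n$, and unlike $\C$ in large degree.

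Our main tool is a $p$-adic analogue of the Duistermaat--van der Kallen theorem. Fix Laurent polynomials whose vertex coefficients are $p$-adic units, and take any product of their powers. Within bounded distance of every point of its Newton polytope there is a coefficient whose valuation is at most logarithmic in the exponents.
\end{abstract}

\section{Introduction}

A small example shows what is at stake. Let $\mathbf x_1,\ldots,\mathbf x_d\in\F^n$ be unknown vectors, and suppose that we can take linear measurements of the tensor $T=\mathbf x_1\otimes\cdots\otimes\mathbf x_d$. How many measurements, fixed in advance, decide whether $T=0$?

Over a finite field $n$ are enough: identify $\F^n$ with an extension field and measure the product $\mathbf x_1\cdots\mathbf x_d$. Over $\C$ one needs $d(n-1)+1$, since fewer multilinear forms always have a common zero on a product of $d$ projective spaces. Over $\R$ the first argument works for $n=1,2,4,8$, using the real division algebras. The second fails because the common zeros may come in conjugate pairs. When $n$ is a power of two, parity arguments do not even rule out $n$ measurements.

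The same difficulty arises for any system in which each equation is linear in some blocks of variables and ignores the others. It also arises when ``linear'' and ``ignores'' are weakened to ``odd'' and ``even''. We show that for a fixed number of blocks, all of these systems obey the complex dimension count up to a logarithmic term. We first review the three subjects involved.

\subsection{Hitting Sets over the Reals}

Following Forbes and Shpilka~\cite{FS12}, call a set of linear measurements an \emph{improper hitting set} for a class of tensors if no non-zero tensor in the class lies in their common kernel. For $n\times n$ matrices of rank at most $r$, Roth~\cite{Rot91} determined the least size to be $nr$ over finite fields and $(2n-r)r$ over algebraically closed fields. Forbes and Shpilka attained the second bound with rank-one measurements, and noted that the optimal size is poorly understood in higher degree. For the real case see Xu~\cite{Xu18} and the survey~\cite{NZ26}.

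A real improper hitting set for rank-one matrices is a nonsingular bilinear map $\R^n\times\R^n\to\R^m$. Hopf~\cite{Hop41} proved $m\ge2^{\lceil\lg n\rceil}$. The non-immersion theorems of James~\cite{Jam63} and Davis~\cite{Dav84}, the latter building on Astey~\cite{Ast80}, give $m\ge 2n-O(\lg n)$. Applied to $d$-linear maps, these results give less than $2n$ however large $d$ is.

\subsection{Borsuk--Ulam Theorems for Products of Spheres}

Let $g_1,\ldots,g_m$ be continuous real functions on $S^{n_1-1}\times\cdots\times S^{n_k-1}$, where $g_t$ is odd in the blocks of a non-empty set $\chi_t\subseteq[k]$ and even in the rest. Such systems are the usual test maps in problems about partitioning measures by hyperplanes. The standard criterion says that a common zero exists if
\begin{equation}\label{eq:parity}
\prod_{t=1}^m\sum_{i\in\chi_t}y_i\ \notin\ (y_1^{n_1},\ldots,y_k^{n_k})\qquad\text{in }\F_2[y_1,\ldots,y_k].
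\end{equation}
It goes back to Fadell and Husseini~\cite{FH88} and Ramos~\cite{Ram96}; see~\cite{CCFH19,Cra22} for recent treatments. With $\Z$ in place of $\F_2$, condition~\eqref{eq:parity} is exactly the complex dimension count. Over $\F_2$ it can be more restrictive by a factor of about $k$.

Brown--Peterson homology can see more than~\eqref{eq:parity}. Its structure for elementary abelian groups was found by Johnson and Wilson~\cite{JW85}. It was applied to particular problems on products of projective spaces by Song and Wilson~\cite{SW90} and by Davis~\cite{Dav18}, with bounds that depend on binary expansions. These are the closest precedents for the topological part of this paper.

\subsection{Coefficients of Powers of Polynomials}

Duistermaat and van der Kallen~\cite{DK98} proved that if the Newton polytope of a complex Laurent polynomial contains the origin, then infinitely many of its powers have a non-zero constant term. This is false modulo $p$, and the Frobenius map makes large holes in the supports of powers: the interior coefficients of $(1+y)^{p^j}$ all vanish. These holes are the reason that~\eqref{eq:parity} is weak. In this example they are shallow, as no coefficient has valuation above $j$. We need to know that they are always shallow. In general a coefficient is a sum of many multinomial terms, and the difficulty is to rule out $p$-adic cancellation among them.

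\subsection{Our Results}

\paragraph{Zeros of Equivariant Systems} Our main result replaces~\eqref{eq:parity} by the dimension count.

\begin{theorem*}[Theorem~\ref{thm:main} and Corollary~\ref{cor:real}]
For every $k$ there is a constant $C$ such that the following holds. Suppose that each function $g_t$ above can be assigned to a block in $\chi_t$ so that block $i$ receives at most $n_i-C\lg(m+2)$ functions. Then $g_1,\ldots,g_m$ have a common zero. The analogous statement holds for $(\Z/p)^k$ acting on a product of complex spheres, for every prime $p$, with $C$ depending also on $p$.
\end{theorem*}

If no assignment gives each block $i$ at most $n_i-1$ functions, then some set-multilinear system with the same parities has no zero. The logarithm cannot be replaced by a function of smaller order (Lemma~\ref{lem:necessary}).

\paragraph{Hitting Sets} Let $\hit(n,d)$ be the answer to our opening question over $\R$. Here we can let the degree grow.

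\begin{theorem*}[Theorem~\ref{thm:hit}]
For all $n,d\ge2$,
\[dn-12d^22^d\lceil\lg n\rceil\ \le\ \hit(n,d)\ \le\ \min\left\{d(n-1)+1,\ \tbinom n2+1\right\}.\]
\end{theorem*}

So $\hit(n,d)=(1-o(1))dn$ for $d\le\lg n-3\lg\lg n$, and for all larger $d$ it lies between $(1-o(1))n\lg n$ and $\binom n2+1$. We do not close this last gap.

\paragraph{Coefficients of Small Valuation} The main theorem rests on the following statement.

\begin{theorem*}[Theorem~\ref{thm:padic}]
Let $f_1,\ldots,f_s$ be Laurent polynomials over $\Z_p$ in $k$ variables whose vertex coefficients are units, and let $F=\prod_jf_j^{\mu_j}$. Within distance $O(1)$ of every point of its Newton polytope, $F$ has a coefficient of valuation at most $k\log_p(1+\max_j\mu_j)+O(1)$.
\end{theorem*}

The implied constants do not depend on $\mu$, and the factor $k$ is optimal.

\subsection{Proof Overview}

\paragraph{Coefficients of Small Valuation} The model is the beta integral
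\[\alpha\binom J\alpha\int_0^\infty\frac{y^{\alpha-1}\,dy}{(1+y)^{J+1}}=1.\]
By partial fractions, the denominator of the integral divides $\operatorname{lcm}(1,\ldots,J)$. Hence $\binom J\alpha$ has valuation at most $\log_pJ$. In $k$ variables we alternately truncate and differentiate the function $F/F$. This gives a $k$-form of integral $\pm1$ whose numerator uses only coefficients of $F$ near a chosen point. Real integrals of its individual terms need not be rational, so we use a $p$-adic integral. It is determined by Stokes' formula and invariance under Frobenius, following the principle of Coleman~\cite{Col82}. Dwork's operator shows that a pole of order $J$ costs only $O(\log J)$ in valuation.

Logarithmic bounds of this kind are familiar from Dwork and Robba~\cite{DR80}. The idea of excluding a hole by pairing with a real cycle is from the work of Atiyah, Bott and G\aa rding on lacunas~\cite{ABG73}.

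\paragraph{Zeros of Equivariant Systems} A system without zeros has vanishing Euler class in Morava $E$-theory of height $k$. We evaluate this class in Drinfeld's ring of level structures~\cite{Dri74}, as in the character theory of Hopkins, Kuhn and Ravenel~\cite{HKR00}. In that ring $p$ is non-zero, and equals a power series of order $p^k-1$ in the Euler classes of the $k$ basic characters. So a factor of $p$ in a coefficient costs a bounded number of dimensions, and a coefficient of logarithmic valuation costs logarithmically many. We express this as an integrality theorem, in the spirit of Atiyah and Hirzebruch~\cite{AH59}.

\paragraph{Hitting Sets} Here the relevant coefficients are single multinomials, so the integrality theorem gives explicit constants. The upper bound multiplies the vectors in a Clifford algebra.

\section{Notation}

We write $[k]=\{1,\ldots,k\}$, $\N=\{0,1,\ldots\}$ and $\lg=\log_2$. Throughout, $p$ is a prime and $v$ is the valuation on $\Q_p$ with $v(p)=1$. For a polynomial or power series $F$ in $y=(y_1,\ldots,y_k)$, the coefficient of $y^\beta$ is $F_\beta$. We put $|\beta|=\sum_i\beta_i$, and $\beta<a$ means that $\beta_i<a_i$ for all $i$. The ideal $(y_1^{a_1},\ldots,y_k^{a_k})$ is written $(y^a)$. Distances in $\R^k$ are in the maximum norm.

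The Newton polytope of a Laurent polynomial $F$ is $\Newt(F)$. Its \emph{vertex coefficients} are its coefficients at the vertices of $\Newt(F)$. For oriented faces of a polytope, $[\tau:\sigma]$ is the incidence number, which is $\pm1$ if $\sigma$ is a facet of $\tau$ and $0$ otherwise. Finally, $S(U)$ is the unit sphere of a real or complex inner product space $U$.

\section{Preliminaries}

\begin{definition}
Let $G=(\Z/p)^k$ act on $\prod_{i=1}^kS(\C^{a_i})$, with $\gamma\in G$ multiplying block $i$ by $\zeta^{\gamma_i}$, where $\zeta$ is a fixed primitive $p$-th root of unity. A continuous complex function $g$ on this product has \textbf{type} $\chi\in\F_p^k\setminus\{0\}$ if $g(\gamma\cdot\mathbf x)=\zeta^{\langle\chi,\gamma\rangle}g(\mathbf x)$. It \textbf{involves} block $i$ if $\chi_i\neq0$. A \textbf{system} is a finite list of functions, each having a type.

A \textbf{real system} is defined in the same way, with $p=2$, spheres $S(\R^{n_i})$ and real functions.

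An \textbf{assignment} sends each function to a block that it involves. The \textbf{load} $\lambda_i$ is the number of functions sent to block $i$.
\end{definition}

We first record how much one can hope to prove.

\begin{lemma}\label{lem:necessary}
\begin{enumerate}
\item If a list of types has no assignment with $\lambda_i\le a_i-1$ for all $i$, then some polynomial system with those types has no common zero. The same holds for real set-multilinear systems, with $n_i$ in place of $a_i$.
\item For infinitely many $m$ there is a real bilinear system of $m$ functions with no common zero, having an assignment with $\lambda_i\le n_i-\lg m$ for $i=1,2$.
\end{enumerate}
\end{lemma}
\begin{proof}
\underline{(1):} By Hall's theorem there is a set $I$ of blocks such that more than $\sum_{i\in I}(a_i-1)$ of the types involve only blocks in $I$. For each type $\chi$ take a generic form of multidegree $\chi$, with entries read in $\{0,\ldots,p-1\}$. The forms of a given multidegree have no base point, so each lowers the dimension of the zero set in $\prod_{i\in I}\C\mathrm P^{a_i-1}$. Hence there is no common zero. The forms can be chosen real, and for $p=2$ they are set-multilinear.

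\underline{(2):} For $m=2^j$, the Hurwitz--Radon construction gives a bilinear map $\R^{2j}\times\R^m\to\R^m$ that multiplies norms. Assign $j$ of its coordinates to the first block and $m-j$ to the second.
\end{proof}

\subsection{Paper Outline}

Section~\ref{sec:padic} proves the theorem on coefficients, and Section~\ref{sec:int} proves the integrality theorem. These sections are independent. Section~\ref{sec:main} combines them. Section~\ref{sec:hit} treats hitting sets and uses only Section~\ref{sec:int}.

\section{Coefficients of Small Valuation}\label{sec:padic}

\begin{theorem}\label{thm:padic}
Let $f_1,\ldots,f_s\in\Z_p[y_1^{\pm1},\ldots,y_k^{\pm1}]$ be non-zero, with unit vertex coefficients. There is a constant $C$ such that for every $\mu\in\N^s$ and every point $\alpha$ of the Newton polytope of $F=\prod_jf_j^{\mu_j}$, some $\beta\in\Z^k$ satisfies
\[\|\beta-\alpha\|_\infty\le C\qquad\text{and}\qquad v(F_\beta)\le k\log_p(1+\max_j\mu_j)+C.\]
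\end{theorem}

All constants in this section depend only on $p$ and $f_1,\ldots,f_s$.

\subsection{Integration over a Polytope}

By projective toric resolution~\cite[Section 11.1]{CLS11}, there is a $k$-dimensional lattice polytope $P_0$ whose normal fan is smooth and refines the normal fan of every $\Newt(f_j)$. Let $f_0$ be the sum of the vertex monomials of $P_0$, and put
\[f=f_0f_1\cdots f_s,\qquad Q=\Newt(f).\]
Then $Q$ has the same normal fan as $P_0$, and $f$ has unit vertex coefficients.

Let $X$ be the smooth projective toric scheme over $\Z_p$ with this fan. A lattice polytope $P$ whose normal fan is refined by that of $X$ gives a line bundle $L_P$, whose sections are spanned by the $y^\beta$ with $\beta\in P$. Each face $\tau$ of $Q$ gives a smooth closed subscheme $X_\tau$ of relative dimension $\dim\tau$.

Let $V\subseteq X$ be the locus where the section $f$ of the ample bundle $L_Q$ is invertible, and let $V_\tau=V\cap X_\tau$. Each $V_\tau$ is smooth and affine. Its special fibre contains the torus-fixed points of $X_\tau$, so it is non-empty, and it is geometrically irreducible. The ring of $V$ is the increasing union of the modules
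\[A_m=\operatorname{span}_{\Z_p}\{y^\beta/f^m:\beta\in mQ\}.\]
Its weak completion consists of the series $\sum_{t\ge0}p^tg_t$ with $g_t\in A_{c(t+1)}$ for some $c$.

Let $\Omega^\bullet_\tau$ be the Monsky--Washnitzer complex of $V_\tau$~\cite{MW68}, that is, the de Rham complex of its weak completion, tensored with $\Q_p$. The substitution $\varphi:y_i\mapsto y_i^p$ is an endomorphism of $X$ that lifts Frobenius and preserves each $X_\tau$. So it acts on every $\Omega_\tau^\bullet$, compatibly with restriction to smaller faces. We use the following consequence of the finiteness and weight theorems of $p$-adic cohomology.

\begin{fact}[\cite{Ber97,Chi98,Ked06}]\label{fact:weights}
The Monsky--Washnitzer cohomology groups $H^j$ of a smooth, affine, geometrically connected variety over $\F_p$ are finite-dimensional, and $H^0=\Q_p$. The eigenvalues of Frobenius on $H^j$ are algebraic numbers of complex absolute value at least $p^{j/2}$. In particular, $1$ is not an eigenvalue when $j\ge1$.
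\end{fact}

\begin{lemma}\label{lem:integral}
Orient the faces of $Q$. There are $\Q_p$-linear maps $\int_\tau:\Omega_\tau^{\dim\tau}\to\Q_p$, equal to the identity when $\tau$ is a vertex, such that
\[\int_\tau d\eta=\sum_\sigma[\tau:\sigma]\int_\sigma\eta\qquad\text{and}\qquad\int_\tau\varphi(\omega)=\int_\tau\omega.\]
\end{lemma}
\begin{proof}
We induct on $j=\dim\tau\ge1$. For $\eta\in\Omega_\tau^{j-1}$ let $b(\eta)=\sum_\sigma[\tau:\sigma]\int_\sigma\eta$. This functional is invariant under $\varphi$.

\underline{Exact forms:} We claim that $b$ vanishes on closed forms. If $j=1$ these are constants, and the two endpoints cancel. If $j\ge2$, then $b$ vanishes on exact forms because the boundary of a boundary is zero. It therefore induces an invariant functional on $H^{j-1}$, which is zero since $\varphi-1$ is onto. So $\int_\tau d\eta:=b(\eta)$ is well defined and invariant.

\underline{All forms:} Every $j$-form on $V_\tau$ is closed. Let $\Pi$ be the characteristic polynomial of $\varphi$ on $H^j$. Then $\Pi(\varphi)\omega$ is always exact, and $\Pi(1)\ne0$. The formula $\int_\tau\omega=\Pi(1)^{-1}\int_\tau\Pi(\varphi)\omega$ extends the definition and is invariant.
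\end{proof}

\subsection{Growth of the Integral}

The forms $\dlog y_i$ have logarithmic poles along the divisors $V_\sigma$, where $\sigma$ is a facet, and no other poles. Consider a regular function times a wedge product of these forms. If the function vanishes on all of the divisors, the product is regular. If the product is regular and the function vanishes on $V_\sigma$, then the product restricts to zero on $V_\sigma$. Both statements follow from $z\cdot dz/z=dz$ in local coordinates.

For $m\ge1$ let $I_m\subseteq A_m$ be the span of the $y^\beta/f^m$ with $\beta$ in the interior of $mQ$. These functions vanish on every $V_\sigma$. Define
\[B_m=\Big\{\sum_{t\ge0}p^tg_t:g_t\in I_{m+2t}\Big\},\qquad I^\dagger=\bigcup_{c\ge1}\Big\{\sum_{t\ge0}p^tg_t:g_t\in I_{c(t+1)}\Big\}.\]
Let $\varpi=\dlog y_1\wedge\cdots\wedge\dlog y_k$, and for $g\in I^\dagger$ abbreviate $\int_Qg\varpi$ to $\int g$. With $\theta_i=y_i\,\partial/\partial y_i$, Lemma~\ref{lem:integral} gives
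\begin{equation}\label{eq:rules}
\int\theta_ig=0\qquad\text{and}\qquad\int\varphi(g)=p^{-k}\int g.
\end{equation}
Indeed, $(\theta_ig)\varpi$ is the differential of a form that restricts to zero on all facets, and $\varphi(\varpi)=p^k\varpi$.

The $p$-adic completion of $\Z_p[y^{\pm1},1/f]$ is free over its image under $\varphi$, with basis $y^\gamma$ for $\gamma\in\{0,\ldots,p-1\}^k$. Dwork's operator is the $\Z_p$-linear map $\psi\big(\sum_\gamma y^\gamma\varphi(g_\gamma)\big)=g_0$.

\begin{lemma}\label{lem:psi}
Let $g\in B_m$ and $m'=\lceil m/p\rceil$. Then $\psi g=\sum_tp^tg'_t$ with $g'_t\in I_{m'+t}$, and $\int\psi g=p^k\int g$.
\end{lemma}
\begin{proof}
We have $I_{m+2t}\subseteq I_{p(m'+t)}$. Write $f^p=\varphi(f)-p\rho$, where $\rho$ has exponents in $pQ$. Expanding the negative powers of $f^p$ by the binomial series gives
\begin{equation}\label{eq:expand}
g=\sum_{t\ge0}p^t\frac{G_t}{\varphi(f)^{m'+t}},
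\end{equation}
where $G_t$ is a Laurent polynomial over $\Z_p$ with exponents in the interior of $p(m'+t)Q$. Conversely, expanding in the other direction shows that every series of this shape lies in $I^\dagger$. The terms of~\eqref{eq:expand} with exponents in $p\Z^k$ add up to $\varphi(\psi g)$. This proves the first claim.

Split the remaining terms into $k$ series, so that the $i$-th has only exponents with $\beta_i\not\equiv0\pmod p$. We have
\[\theta_i\frac{y^\beta}{\varphi(f)^l}=\beta_i\frac{y^\beta}{\varphi(f)^l}-pl\,\frac{y^\beta\varphi(\theta_if)}{\varphi(f)^{l+1}}.\]
The first term is multiplication by a unit. The second raises $t$ by one in~\eqref{eq:expand} and preserves $\beta_i$ modulo $p$. Solving for $t=0,1,\ldots$ in turn, we see that the $i$-th series is $\theta_i$ of another series of the shape~\eqref{eq:expand}. Hence $g-\varphi(\psi g)\in\sum_i\theta_iI^\dagger$, and~\eqref{eq:rules} gives the second claim.
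\end{proof}

We have not shown that the integral is continuous, and the next proof does not assume it.

\begin{proposition}\label{prop:growth}
There is a constant $C_1$ such that $v(\int g)\ge-k\lceil\log_pm\rceil-C_1$ for all $m\ge1$ and $g\in I_m$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:psi}, $\psi^j$ maps $B_m$ into $B_1$ once $p^j\ge m$, and it multiplies the integral by $p^{jk}$. So it suffices to bound the integral on $B_1$.

For $t\ge2k+2$ we have $1+t\le1+2(t-k-1)$. Lemma~\ref{lem:psi} thus gives $\psi B_1\subseteq I_{2k+2}+p^{k+1}B_1$. Starting from any $g_0\in B_1$, write successively $\psi g_t=a_t+p^{k+1}g_{t+1}$ with $a_t\in I_{2k+2}$ and $g_{t+1}\in B_1$. Put $z=\sum_tp^tg_t\in B_1$ and $a=\sum_tp^ta_t\in I_{2k+2}$. Then
\[\psi z=a+p^k(z-g_0).\]
Since $\int\psi z=p^k\int z$, it follows that $\int g_0=p^{-k}\int a$. The $\Z_p$-module $I_{2k+2}$ is finitely generated, so the valuation of $\int a$ is bounded below.
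\end{proof}

\subsection{A Form Concentrated Near a Point}

Let $c\ge1$ be such that every point of $kQ$ has norm at most $c$. Fix $\mu_0\ge1$ and $\mu\in\N^s$, and let
\[\tilde F=f_0^{\mu_0}f_1^{\mu_1}\cdots f_s^{\mu_s},\qquad P=\Newt(\tilde F).\]
The polytopes $P+jQ$, for $j\ge0$, have the same normal fan as $Q$, and we identify their oriented faces. The section $\tilde F$ of $L_P$ is invertible on $V$.

\begin{definition}
A point $\alpha\in\R^k$ is \textbf{good} if $\alpha+[-1,1]^k\subseteq P$ and, for each $j\in[k]$, no point $\beta$ of a $(j-1)$-dimensional face of $P$ has $|\beta_i-\alpha_i|\le2c$ for all $i\le j$.
\end{definition}

\begin{proposition}\label{prop:good}
Let $\alpha$ be good and let $m=k+\max(\mu_0,\ldots,\mu_s)$. Then some $\beta$ within distance $2c$ of $\alpha$ has $v(\tilde F_\beta)\le k\lceil\log_pm\rceil+C_1$.
\end{proposition}
\begin{proof}
\underline{Construction of the forms:} Let $\Lambda^j$ consist of the global sections of $\Omega^j_X\otimes L_{P+jQ}$, divided by $\tilde Ff^j$. These are regular $j$-forms on $V$. Each is uniquely a sum of \emph{components} $y^\beta\lambda/(\tilde Ff^j)$ with distinct \emph{weights} $\beta\in P+jQ$, where $\lambda$ is a $\Z_p$-combination of wedge products of the $\dlog y_i$. The components lie in $\Lambda^j$, since they come from the weight decomposition under the torus. A component restricts to zero on $V_\sigma$ unless its weight lies in the face $\sigma$ of $P+jQ$.

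The form $f\,df_i/f_i$ has no pole along $f_i=0$, so $d$ maps $\Lambda^j$ to $\Lambda^{j+1}$. Explicitly,
\begin{equation}\label{eq:d}
d\,\frac{y^\beta\lambda}{\tilde Ff^j}=\frac{y^\beta\big(f\dlog y^\beta-f\dlog(\tilde Ff^j)\big)\wedge\lambda}{\tilde Ff^{j+1}}.
\end{equation}
So $d$ acts on numerators by a matrix over $\Z_p$, and moves each weight by a point of $Q$, hence by at most $c/k$. Let $T_j$ keep the components with $\beta_j<\alpha_j$ and delete the others. Define
\[\omega_0=\tilde F/\tilde F=1,\qquad\omega_j=d(T_j\omega_{j-1})\in\Lambda^j.\]

\underline{The weights are near $\alpha$:} As $\omega_{j-1}$ is closed, we also have $\omega_j=-d\big((1-T_j)\omega_{j-1}\big)$. Comparing the two expressions, every weight of $\omega_j$ has $|\beta_j-\alpha_j|\le c/k$. Accounting for the later steps, every weight of $\omega_j$ has $|\beta_i-\alpha_i|\le c$ for all $i\le j$.

\underline{A recursion for the integrals:} Let $\sigma$ be a face of $P$ of dimension $j-1$, and let
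\[\sigma_\alpha=\{\beta\in\sigma:|\beta_i-\alpha_i|\le2c\text{ for all }i<j\}.\]
This set is convex, and $|\beta_j-\alpha_j|>2c$ on it because $\alpha$ is good. So $\beta_j-\alpha_j$ has constant sign there. Call $\sigma$ \emph{low} if $\sigma_\alpha$ is non-empty and the sign is negative.

A weight of $\omega_{j-1}$ that survives restriction to $V_\sigma$ is within distance $c$ of a point of $\sigma$, and that point lies in $\sigma_\alpha$. So the restriction of $T_j\omega_{j-1}$ equals that of $\omega_{j-1}$ if $\sigma$ is low, and is zero otherwise. For each $j$-dimensional face $\tau$, Lemma~\ref{lem:integral} now gives
\begin{equation}\label{eq:rec}
\int_\tau\omega_j=\sum_{\sigma\text{ low}}[\tau:\sigma]\int_\sigma\omega_{j-1}.
\end{equation}

\underline{Solving the recursion:} Let $H_j$ be a smooth real function of $\beta_j$ that equals $1$ for $\beta_j\le\alpha_j-1$ and $0$ for $\beta_j\ge\alpha_j+1$. Define real forms on $\R^k$ by $\xi_0=1$ and $\xi_j=d(H_j\xi_{j-1})=dH_j\wedge\cdots\wedge dH_1$. On $\sigma$, the form $\xi_{j-1}$ is supported in $\sigma_\alpha$. There $H_j$ is $1$ if $\sigma$ is low and $0$ otherwise. By the usual Stokes theorem, the real integrals of the $\xi_j$ over the faces of $P$ satisfy~\eqref{eq:rec}, with the same value $1$ at the vertices. The two families of integrals are therefore the same integers. Since $P$ contains $\alpha+[-1,1]^k$, we conclude that $\int_Q\omega_k=\pm1$.

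\underline{Conclusion:} Write $\omega_k=g\varpi$. The weights of a form in $\Lambda^k$ are interior points of $P+kQ$, so passing to the denominator $f^m$ shows that $g\in I_m$. By~\eqref{eq:d} and the bound on the weights, the coefficients of its numerator are $\Z_p$-combinations of the $\tilde F_\beta$ with $\|\beta-\alpha\|_\infty\le2c$. If all of these have valuation at least $N$, then $g\in p^NI_m$. As $v(\int g)=0$, Proposition~\ref{prop:growth} gives $N\le k\lceil\log_pm\rceil+C_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:padic}]
The projection of a $(j-1)$-dimensional face to the first $j$ coordinates lies in a hyperplane. So each face of $P$ excludes only points within distance $2c$ of some hyperplane of $\R^k$. Such a slab occupies at most a fraction $4ck/R$ of any axis-parallel cube of side $R$. The number of faces does not depend on the exponents. Hence for a large enough constant $R$, every such cube inside $P$ contains a good point.

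Choose the constant $\mu_0$ so that $\mu_0P_0$ contains a cube of side $R$. For $\alpha\in\Newt(F)$, the set $\alpha+\mu_0P_0\subseteq P$ then contains a good point. Proposition~\ref{prop:good} gives a coefficient of $\tilde F=f_0^{\mu_0}F$ with the required valuation, at bounded distance from $\alpha$. It is an integer combination of coefficients of $F$ at bounded distance from $\alpha$, and one of these has valuation at most as large.
\end{proof}

\begin{remark}
The factor $k$ is optimal. Take $F=\prod_i(1+y_i)^{p^j}$. We have $v\binom{p^j}{b}=j-v(b)$ for $0<b<p^j$, and an interval of bounded length can be placed so that $v(b)$ is bounded on it.
\end{remark}

\section{An Integrality Theorem}\label{sec:int}

For $\chi\in\F_p^k$, read its entries in $\{0,\ldots,p-1\}$ and put
\[\ell_\chi=\sum_i\chi_iy_i\in\Z[y],\qquad\Delta=\prod_{\chi\ne0}\ell_\chi,\qquad e=\deg\Delta=p^k-1.\]
Let $\fn$ be the ideal $(y_1,\ldots,y_k)$ of $\Z_p[[y]]$.

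\begin{theorem}\label{thm:int}
There are a unit $u\in\Z_p$ and a series $h\in u\Delta+\fn^{e+1}$, depending only on $p$ and $k$, with the following property. Suppose that a system on $\prod_iS(\C^{a_i})$, with $\mu_\chi$ functions of type $\chi$, has no common zero. Let $\mathcal S$ be a set of types containing all those that occur, let $w\in\N$, and let $F=\prod_{\chi\in\mathcal S}\ell_\chi^{\mu_\chi+w}$. Then
\begin{equation}\label{eq:int}
\sum_{j\ge0}\frac{(Fh^j)_\beta}{p^{j+1}}\in\Z_p\qquad\text{for all }\beta<a\text{ with }|\beta|\le\deg F+w.
\end{equation}
\end{theorem}

\subsection{Drinfeld's Ring}

Let $E$ be Morava $E$-theory for a formal group of height $k$ over $\F_p$. It is a commutative ring spectrum in the structured sense~\cite{GH04}. Its homotopy is even and periodic, with $E_0=\Z_p[[u_1,\ldots,u_{k-1}]]$, and its formal group is the universal deformation. Fix a coordinate on that formal group, and write $[p](t)$ for its $p$-series.

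\begin{fact}[{\cite[Proposition 4.3]{Dri74}}; see also~\cite{Str97}]\label{fact:drinfeld}
There are a finite flat local $E_0$-algebra $D$ with residue field $\F_p$, and a homomorphism $\chi\mapsto x_\chi$ from $\F_p^k$ to the maximal ideal of $D$ under the formal group law, such that:
\begin{enumerate}
\item $[p](t)$ is a unit multiple of $\prod_\chi(t-x_\chi)$ in $D[[t]]$;
\item $D$ is a complete regular local ring of dimension $k$, and the images $x_1,\ldots,x_k$ of the standard basis generate its maximal ideal.
\end{enumerate}
\end{fact}

By (2), the map $\Z_p[[y]]\to D$ sending $y_i$ to $x_i$ is onto. A formal group law is addition to first order, so $x_\chi$ has a preimage $\tilde x_\chi\in\ell_\chi+\fn^2$. The coefficient of $t$ in (1) shows that $p$ is a unit multiple of $\prod_{\chi\neq0}x_\chi$. Thus $p=h(x)$ for some $h\in u\Delta+\fn^{e+1}$ with $u\in\Z_p$ a unit. This is the series in Theorem~\ref{thm:int}. The ring $\Z_p[[y]]/(p-h)$ is regular local of dimension $k$, hence a domain, and it maps onto the $k$-dimensional ring $D$. Therefore
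\begin{equation}\label{eq:D}
D=\Z_p[[y]]/(p-h).
\end{equation}

\begin{proposition}\label{prop:euler}
Under the hypothesis of Theorem~\ref{thm:int}, $\prod_\chi x_\chi^{\mu_\chi}\in(x_1^{a_1},\ldots,x_k^{a_k})$ in $D$.
\end{proposition}
\begin{proof}
\underline{Passing to the torus:} Let $\mathbb T=(S^1)^k\supseteq G$, with basic characters $L_1,\ldots,L_k$. Put $L_\chi=\bigotimes_iL_i^{\otimes\chi_i}$ and $W=\bigoplus_\chi L_\chi^{\oplus\mu_\chi}$. The system is a $G$-map from $\prod_iS(L_i^{\oplus a_i})$ to $W\setminus\{0\}$. It induces a $\mathbb T$-map to $W\setminus\{0\}$ from
\[Y=\mathbb T\times_G\prod_iS(L_i^{\oplus a_i})\ \cong\ \prod_iS(L_i^{\otimes p})\times\prod_iS(L_i^{\oplus a_i}).\]
So the Euler class of $W$ vanishes on the Borel construction $Y_{h\mathbb T}$.

Let $R$ be the commutative ring spectrum of $E$-valued cochains on $B\mathbb T$. Its homotopy is even, with $R_0=E_0[[t_1,\ldots,t_k]]$, where $t_i$ is the Euler class of $L_i$. The surjection $R_0\to D$ given by $t_i\mapsto x_i$ sends the Euler class of $W$ to $\prod_\chi x_\chi^{\mu_\chi}$. Let $\mathcal J$ be the kernel of $R_0\to D/(x^a)$. It suffices to show that the kernel of $R_0\to E^0(Y_{h\mathbb T})$ lies in $\mathcal J$.

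\underline{A module killed by $\mathcal J$:} Both $R_0$ and $D$ are regular local rings, and $x_1^{a_1},\ldots,x_k^{a_k}$ is a regular sequence in $D$. So $\mathcal J$ is generated by a regular sequence $z_1,\ldots,z_{2k}$. As in~\cite[Chapter V]{EKMM97}, let $R/z_i$ be the cofibre of multiplication by $z_i$, and let $M$ be the smash product of these $2k$ modules over $R$. Then $\pi_0M=R_0/\mathcal J$.

Since $\pi_1(R/z_i)=0$, an $R$-module self-map of $R/z_i$ is determined up to homotopy by its value on the unit. So multiplication by $z_i$ is null on $R/z_i$. It follows that multiplication by any element of $\mathcal J$ is null on $M$.

\underline{The Gysin sequences:} The $2k$ representations whose spheres make up $Y$ have Euler classes $[p](t_i)$ and $t_i^{a_i}$, which lie in $\mathcal J$. Adding one sphere at a time, the $R$-module $\mathcal C$ of $E$-valued cochains on $Y_{h\mathbb T}$ is obtained from $R$ by taking successive cofibres of multiplication by these elements. After smashing with $M$, each of these multiplications is null. So $\pi_0M\to\pi_0(M\wedge_R\mathcal C)$ is injective. An element of $R_0$ that vanishes in $\pi_0\mathcal C$ also vanishes in $\pi_0(M\wedge_R\mathcal C)$, and hence in $\pi_0M=R_0/\mathcal J$.
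\end{proof}

\subsection{From Euler Classes to Linear Forms}

\begin{proof}[Proof of Theorem~\ref{thm:int}]
Write $\ell_\chi=\tilde x_\chi+\rho_\chi$ with $\rho_\chi\in\fn^2$, and expand $\ell_\chi^{\mu_\chi+w}$ by the binomial theorem. All terms lie in $\fn^{\mu_\chi+w}$. Those with at most $w$ factors $\rho_\chi$ are divisible by $\tilde x_\chi^{\mu_\chi}$, and the others lie in $\fn^{\mu_\chi+2w+1}$. Multiplying over $\chi\in\mathcal S$ gives
\[F\in\Big(\prod_\chi\tilde x_\chi^{\mu_\chi}\Big)+\fn^{\deg F+w+1}.\]
By Proposition~\ref{prop:euler} and~\eqref{eq:D}, there is $H\in\Z_p[[y]]$ with $F\equiv(p-h)H$ modulo the monomial ideal $(y^a)+\fn^{\deg F+w+1}$. In $\Q_p[[y]]$ the inverse of $p-h$ is $\sum_jh^j/p^{j+1}$. So for each $y^\beta$ outside this ideal, the sum in~\eqref{eq:int} equals $H_\beta\in\Z_p$.
\end{proof}

\section{Zeros of Equivariant Systems}\label{sec:main}

Theorem~\ref{thm:padic} supplies a term of negative valuation in~\eqref{eq:int}. It remains to choose that term so that the others cannot cancel it.

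\begin{theorem}\label{thm:main}
For every prime $p$ and every $k$ there is a constant $C$ such that the following holds. If a system of $m$ functions on $\prod_{i=1}^kS(\C^{a_i})$ has an assignment with loads $\lambda_i\le a_i-C\lg(m+2)$ for all $i$, then it has a common zero.
\end{theorem}
\begin{proof}
Suppose that there is no common zero, and let $\mu_\chi$ count the functions of type $\chi$. For a positive integer $N$ chosen below, put
\[w=2e(e+1)N,\qquad F=\prod_{\chi\ne0}\ell_\chi^{\mu_\chi+w},\qquad\nu(j)=\min_{\beta<a}v\big((F\Delta^j)_\beta\big).\]
Every multiple of $F\Delta^j$ in $\Z_p[y]$ has coefficients of valuation at least $\nu(j)$ at all $\beta<a$. In particular $\nu$ is non-negative and non-decreasing.

\underline{Choosing $N$:} Let $j_0=2(e+1)N$ and $L=w+j_0$, so that $F\Delta^{j_0}=\prod_\chi\ell_\chi^{\mu_\chi+L}$. The assignment shows that $\lambda\in\Newt(\prod_\chi\ell_\chi^{\mu_\chi})$. Hence $\Newt(F\Delta^{j_0})$ contains a point whose $i$-th coordinate is at most $\lambda_i+eL$ for all $i$. The non-zero coefficients of each $\ell_\chi$ are units. By Theorem~\ref{thm:padic}, there is an exponent $\beta$ with
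\[\beta_i\le\lambda_i+eL+C_2\qquad\text{and}\qquad v\big((F\Delta^{j_0})_\beta\big)\le C_2\lg(m+L+2),\]
where $C_2$ depends only on $p$ and $k$. Since $L=2(e+1)^2N$, this valuation is less than $N$ for $N=\lceil C_3\lg(m+2)\rceil$ and a large enough constant $C_3$. Taking $C$ large then ensures that $\beta<a$. Thus $\nu(j)<N$ for all $j\le j_0$.

\underline{Choosing a term:} Let $z$ be the smallest minimizer of $\nu((e+1)z)-z$ over $z\in\{0,\ldots,2N\}$. The value at $2N$ is less than $-N$, so $z>N$. Put $J=(e+1)z$. We claim that
\begin{equation}\label{eq:slope}
\nu(J)<t+\nu\big(\max(0,J-(e+1)t)\big)\qquad\text{for all }t\ge1.
\end{equation}
For $t\le z$ this holds because $z-t$ is not a minimizer. For $t>z$ it holds because $\nu(J)<N<t$.

Choose $\beta<a$ at which $F\Delta^J$ has a coefficient of valuation $\nu(J)$. Then $|\beta|=\deg F+eJ\le\deg F+w$, so~\eqref{eq:int} applies to $\beta$.

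\underline{This term dominates:} The terms of~\eqref{eq:int} with $j>J$ vanish by degree. The term with $j=J$ has valuation $\nu(J)-J-1<0$.

Now let $j=J-t$ with $t\ge1$, and write $h=u\Delta+\rho$ with $\rho\in\fn^{e+1}$. A term $\Delta^{j-i}\rho^i$ of $h^j$ has order at least $ej+i$, so it contributes in degree $eJ$ only if $i\le et$. The part of $Fh^j$ of degree $|\beta|$ is therefore a multiple of $F\Delta^{\max(0,J-(e+1)t)}$. By~\eqref{eq:slope}, the $j$-th term of~\eqref{eq:int} has valuation greater than $\nu(J)-t-j-1=\nu(J)-J-1$.

So the sum has negative valuation, contradicting Theorem~\ref{thm:int}.
\end{proof}

\begin{corollary}\label{cor:real}
For every $k$ there is a constant $C$ such that a real system of $m$ functions on $\prod_{i=1}^kS(\R^{n_i})$ has a common zero whenever it has an assignment with $\lambda_i\le n_i-C\lg(m+2)$ for all $i$.
\end{corollary}
\begin{proof}
Restrict block $i$ to a subspace $\C^{a_i}\subseteq\R^{n_i}$ with $a_i=\lfloor n_i/2\rfloor$. Combine functions having the same type and the same assigned block in pairs, as real and imaginary parts, adding a zero function where needed. This gives a system for $p=2$ with at most $m$ functions and with loads at most $\lambda_i/2+2^k$. Theorem~\ref{thm:main} applies once $C$ is large enough.
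\end{proof}

\section{Hitting Sets for Real Tensors}\label{sec:hit}

By definition, $\hit(n,d)$ is the least $m$ for which there is a $d$-linear map $(\R^n)^d\to\R^m$ that is non-zero whenever all of its arguments are. Fixing one argument shows that it is non-decreasing in $d$.

\begin{theorem}\label{thm:hit}
Let $n,d\ge2$. Then
\begin{enumerate}
\item $\hit(n,d)\ge dn-12d^22^d\lceil\lg n\rceil$;
\item $\hit(n,d)\le\min\{d(n-1)+1,\binom n2+1\}$.
\end{enumerate}
\end{theorem}
\begin{proof}
\underline{(1):} We use Theorem~\ref{thm:int} with $p=2$, $k=d$ and all $a_i$ equal to $\lfloor n/2\rfloor$. Put $J=d\lceil\lg n\rceil$ and $w=eJ$. It suffices to prove $\hit(n,d)\ge dn-12dw$, and this is trivial unless $\lfloor n/2\rfloor>5w$. Let $q$ be the power of two with $2w<q\le4w$, and let $b$ be the largest multiple of $q$ with $b+w<\lfloor n/2\rfloor$. Then $b\ge q$ and $b\ge(n-1)/2-5w$.

Suppose that $\hit(n,d)\le2(db-w)$. Pairing the measurements gives a system of $db-w$ functions of type $(1,\ldots,1)$ with no common zero. So~\eqref{eq:int} holds for $F=(y_1+\cdots+y_d)^{db}$.

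Let $s(\cdot)$ be the sum of binary digits. By Legendre's formula, $v(F_\beta)=\sum_is(\beta_i)-s(db)$ when $|\beta|=db$. At $\alpha=(b,\ldots,b)$ this valuation is some $N_0\le J$. We claim that $s(b+\delta)>s(b)$ whenever $0<|\delta|<q/2$. This is clear for $\delta>0$. For $\delta<0$ it follows from
\[s(b+\delta)=s(b-q)+s(q+\delta)\ge(s(b)-1)+2.\]
Hence every other coefficient of $F$ within distance $w$ of $\alpha$ has valuation greater than $N_0$.

As $\Delta$ is non-zero modulo $2$, there is $\gamma$ with $|\gamma|=w$ and $(\Delta^J)_\gamma$ odd. Put $\beta=\alpha+\gamma$. Then $\beta<a$ and $|\beta|=\deg F+w$, and
\[(Fh^j)_\beta=\sum_{|\gamma'|=w}(h^j)_{\gamma'}F_{\alpha+\gamma-\gamma'}.\]
This is zero for $j>J$, and has valuation at least $N_0$ for $j<J$. For $j=J$ it has valuation exactly $N_0$, attained only by the term $\gamma'=\gamma$. So the sum in~\eqref{eq:int} has valuation $N_0-J-1<0$, a contradiction. Therefore
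\[\hit(n,d)>2(db-w)\ge dn-d-10dw-2w\ge dn-12dw.\]

\underline{(2):} The first bound is Lemma~\ref{lem:necessary}(1). For the second, multiply the $d$ vectors in the real Clifford algebra of $\R^n$, in which $\mathbf x^2=\|\mathbf x\|^2$. This map is $d$-linear. A product of non-zero vectors is a non-zero multiple of an element of $\operatorname{Pin}(n)$, a compact Lie group of dimension $\binom n2$ consisting of invertible elements. A generic linear map from the algebra to $\R^{\binom n2+1}$ has no zero on this manifold. The composition is the required map.
\end{proof}

\section{Discussion}\label{sec:discuss}

We close with three questions that our methods leave open.

\paragraph{Large Degree} The limit of $\hit(n,d)$ as $d\to\infty$ is finite, and lies between $(1-o(1))n\lg n$ and $\binom n2+1$. What is its order of growth? Our lower bound stops near $d=\lg n$, because there a single factor of $2$ costs $2^d-1$ dimensions in Drinfeld's ring.

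\paragraph{The Number of Blocks} We have not made the constant in Theorem~\ref{thm:main} explicit. Doing so needs a bound on the constant $C_1$ of Proposition~\ref{prop:growth}. The proof loses a factor exponential in $k$ in any case. Is a slack of $\operatorname{poly}(k)\lg(m+2)$ enough?

\paragraph{Other Primes} For $p=2$ the logarithm is forced by the Hurwitz--Radon matrices. Is logarithmic slack also necessary for odd $p$, and can the best constant be determined for any $k\ge2$?

\begin{thebibliography}{EKMM97}
\small

\bibitem[ABG73]{ABG73} M.~F. Atiyah, R.~Bott, and L.~G\aa rding. Lacunas for hyperbolic differential operators with constant coefficients II. \emph{Acta Math.} 131, 1973.

\bibitem[AH59]{AH59} M.~F. Atiyah and F.~Hirzebruch. Quelques th\'eor\`emes de non-plongement pour les vari\'et\'es diff\'erentiables. \emph{Bull. Soc. Math. France} 87, 1959.

\bibitem[Ast80]{Ast80} L.~Astey. Geometric dimension of bundles over real projective spaces. \emph{Quart. J. Math.} 31, 1980.

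\bibitem[Ber97]{Ber97} P.~Berthelot. Finitude et puret\'e cohomologique en cohomologie rigide. \emph{Invent. Math.} 128, 1997.

\bibitem[CCFH19]{CCFH19} Y.~H. Chan, S.~Chen, F.~Frick, and J.~T. Hull. Borsuk--Ulam theorems for products of spheres and Stiefel manifolds revisited. arXiv:1902.00935, 2019.

\bibitem[Chi98]{Chi98} B.~Chiarellotto. Weights in rigid cohomology: applications to unipotent $F$-isocrystals. \emph{Ann. Sci. \'Ecole Norm. Sup.} 31, 1998.

\bibitem[CLS11]{CLS11} D.~Cox, J.~Little, and H.~Schenck. \emph{Toric Varieties}. American Mathematical Society, 2011.

\bibitem[Col82]{Col82} R.~Coleman. Dilogarithms, regulators and $p$-adic $L$-functions. \emph{Invent. Math.} 69, 1982.

\bibitem[Cra22]{Cra22} M.~C. Crabb. Borsuk--Ulam theorems for elementary abelian 2-groups. arXiv:2201.09564, 2022.

\bibitem[Dav84]{Dav84} D.~M. Davis. A strong non-immersion theorem for real projective spaces. \emph{Ann. of Math.} 120, 1984.

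\bibitem[Dav18]{Dav18} D.~M. Davis. Bounds for higher topological complexity of real projective space implied by BP. Preprint, 2018.

\bibitem[DK98]{DK98} J.~J. Duistermaat and W.~van der Kallen. Constant terms in powers of a Laurent polynomial. \emph{Indag. Math.} 9, 1998.

\bibitem[DR80]{DR80} B.~Dwork and P.~Robba. Effective $p$-adic bounds for solutions of homogeneous linear differential equations. \emph{Trans. Amer. Math. Soc.} 259, 1980.

\bibitem[Dri74]{Dri74} V.~G. Drinfeld. Elliptic modules. \emph{Math. USSR-Sb.} 23, 1974.

\bibitem[EKMM97]{EKMM97} A.~Elmendorf, I.~Kriz, M.~Mandell, and J.~P. May. \emph{Rings, Modules, and Algebras in Stable Homotopy Theory}. American Mathematical Society, 1997.

\bibitem[FH88]{FH88} E.~Fadell and S.~Husseini. An ideal-valued cohomological index theory with applications to Borsuk--Ulam and Bourgin--Yang theorems. \emph{Ergodic Theory Dynam. Systems} 8, 1988.

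\bibitem[FS12]{FS12} M.~A. Forbes and A.~Shpilka. On identity testing of tensors, low-rank recovery and compressed sensing. \emph{STOC}, 2012. arXiv:1111.0663.

\bibitem[GH04]{GH04} P.~Goerss and M.~Hopkins. Moduli spaces of commutative ring spectra. In \emph{Structured Ring Spectra}, Cambridge University Press, 2004.

\bibitem[HKR00]{HKR00} M.~Hopkins, N.~Kuhn, and D.~Ravenel. Generalized group characters and complex oriented cohomology theories. \emph{J. Amer. Math. Soc.} 13, 2000.

\bibitem[Hop41]{Hop41} H.~Hopf. Ein topologischer Beitrag zur reellen Algebra. \emph{Comment. Math. Helv.} 13, 1941.

\bibitem[Jam63]{Jam63} I.~M. James. On the immersion problem for real projective spaces. \emph{Bull. Amer. Math. Soc.} 69, 1963.

\bibitem[JW85]{JW85} D.~C. Johnson and W.~S. Wilson. The Brown--Peterson homology of elementary $p$-groups. \emph{Amer. J. Math.} 107, 1985.

\bibitem[Ked06]{Ked06} K.~Kedlaya. Fourier transforms and $p$-adic ``Weil II''. \emph{Compos. Math.} 142, 2006.

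\bibitem[MW68]{MW68} P.~Monsky and G.~Washnitzer. Formal cohomology I. \emph{Ann. of Math.} 88, 1968.

\bibitem[NZ26]{NZ26} A.~Neri and F.~Zullo. Rank-metric codes over arbitrary fields: bounds and constructions. arXiv:2601.15464, 2026.

\bibitem[Ram96]{Ram96} E.~A. Ramos. Equipartition of mass distributions by hyperplanes. \emph{Discrete Comput. Geom.} 15, 1996.

\bibitem[Rot91]{Rot91} R.~M. Roth. Maximum-rank array codes and their application to crisscross error correction. \emph{IEEE Trans. Inform. Theory} 37, 1991.

\bibitem[Str97]{Str97} N.~Strickland. Finite subgroups of formal groups. \emph{J. Pure Appl. Algebra} 121, 1997.

\bibitem[SW90]{SW90} H.-J. Song and W.~S. Wilson. On the nonimmersion of products of real projective spaces. \emph{Trans. Amer. Math. Soc.} 318, 1990.

\bibitem[Xu18]{Xu18} Z.~Xu. The minimal measurement number for low-rank matrix recovery. \emph{Appl. Comput. Harmon. Anal.} 44, 2018.

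\end{thebibliography}

\end{document}
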